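# A Short Proof of the Kanaya–Bhattacharya Differentiability Theorem for the Lorenz Curve, with an Application to Smoothed Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Kanaya and Bhattacharya (2017) on Hadamard differentiability of the generalized Lorenz map, from the supremum norm to the $\mathbf L_1$ norm. As in their paper, the population density lies above a positive non-increasing function, and the population and its perturbations satisfy integrability conditions expressed through that function. We observe that these conditions bound the squared tail of every admissible distribution function by a multiple of the population density. Together with a remainder identity of Beare and Kaji (2026), which we reprove, this yields the theorem. Uniform integrability is weakened to boundedness in $\mathbf L_1$, and the perturbations need not be continuous. We also give short proofs of Kanaya and Bhattacharya's two results on a boundary corrected kernel estimator, under weaker versions of their sampling, kernel and tail assumptions.

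## 1 Introduction

In this note, we revisit the delta method for the Lorenz curve of an income distribution whose density may vanish at infinity at a polynomial rate. Kanaya and Bhattacharya (2017, henceforth KB) showed that the integrated quantile map is Hadamard differentiable along perturbations that satisfy a uniform integrability condition. Their proof linearizes the quantile function by the mean-value theorem and splits the error into three terms. It then establishes pointwise convergence of the perturbed quantiles and applies the Vitali convergence theorem twice.

Our proof needs none of these steps. The $\mathbf L_1$ error of the linear approximation at $F$ to the curve of $G$ equals $\frac12\int(G-F)^2$. The integrand is at most $\|G-F\|_\infty^2$, and a one-line estimate shows that under KB's conditions it is also at most a constant times the density of $F$. We use the first bound to the left of a point and the second to its right. The result is an explicit inequality, from which the theorem follows because $F$ has a finite mean.

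The formula for the error is not ours. It is Lemma 2.4 of Beare and Kaji (2026), which is the closest earlier work, and we include their short proof. The error at a fixed level is the gap functional of Wei and Zitikis (2022), and its integral is closely related to the quantile decomposition of the continuous ranked probability score (Gneiting and Ranjan, 2011). Beare and Kaji apply the formula to empirical and bootstrap distribution functions, for which they obtain exact conditions for weak convergence. They too split the integral at a distant point, but they control the pieces through sampling variances and the sample maximum. Their differentiability theorem measures a perturbation by the supremum of its primitive. Kaji (2019) and Beare and Kaji (2025) differentiate the quantile map itself, along perturbations that converge in an integral norm. None of these modes of convergence follows from uniform convergence alone. Our contribution to KB's theorem is the pointwise tail estimate (9) below, which turns their condition directly into a bound on the error.

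KB also prove two results on a smoothed estimator, one on its uniform convergence and one verifying the integrability condition. We reprove both. For the first, a single $\mathbf L_1$ estimate removes the boundary correction, after which we use the familiar convolution form of the estimator (Yukich, 1992) and a standard bracketing argument. The stochastic rate for an uncorrected kernel density estimator is well known (see Einmahl and Mason, 2005). For the second, we treat polynomial and lighter tails in one argument. No result of KB is used in any proof.

Section 2 states the differentiability theorem, and Section 3 treats the estimator. The proofs are collected in the Appendix, where Section A.1 can be read independently of the rest.

## 2 Differentiability of the Lorenz map

For a cumulative distribution function (CDF) $G$ on $[0,\infty)$, let $G^{-1}(u):=\inf\{x\ge0:G(x)\ge u\}$, and define the generalized Lorenz curve by
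$$\alpha(G)(p):=\int_0^pG^{-1}(u)\,du,\qquad 0\le p<1.$$
We write $\|\cdot\|_1$ for the norm of $\mathbf L_1[0,1]$ and $\|\cdot\|_\infty$ for the supremum norm. The population CDF $F$ is subject to the following condition.

**C.1** $F$ is a CDF on $[0,\infty)$ with density $f$. There is a non-increasing function $g$ with $0<g\le f$ and $\int_0^\infty[1-F(x)][f(x)/g(x)]\,dx<\infty$.

With this $g$, put
$$J(G):=\int_0^1\frac{1-u}{g(G^{-1}(u))}\,du.$$
The substitution $u=F(x)$ shows that $J(F)$ is the integral in **C.1**. Since $f/g\ge1$, the mean $\mu:=\int_0^\infty[1-F(x)]\,dx$ is finite. For bounded measurable $h$, KB's derivative is
$$\alpha_F'(h)(p):=-\int_0^p\frac{h(F^{-1}(u))}{f(F^{-1}(u))}\,du=-\int_0^\infty h(x)\mathbf 1\{F(x)<p\}\,dx, \tag{1}$$
by the same substitution. Integration over $p$ gives
$$\|\alpha_F'(h)\|_1\le\mu\|h\|_\infty. \tag{2}$$
The condition on the perturbations is as follows.

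**C.2** Each $F_t=F+th_t$, $t\in(0,1]$, is a CDF on $[0,\infty)$, and $\limsup_{t\downarrow0}J(F_t)<\infty$.

**Theorem 1** *Suppose that **C.1** holds.*

*i) For every CDF $G$ on $[0,\infty)$ and every $T>0$,*
$$\|\alpha(G)-\alpha(F)-\alpha_F'(G-F)\|_1\le\frac T2\|G-F\|_\infty^2+\max\{J(F),J(G)\}\,[1-F(T)]. \tag{3}$$

*ii) If **C.2** also holds and $h_t$ converges uniformly on $[0,\infty)$ to a function $h$, then*
$$\left\|\frac{\alpha(F+th_t)-\alpha(F)}{t}-\alpha_F'(h)\right\|_1\to0\quad\text{as }t\downarrow0.$$

Part ii) contains Theorem 1 of KB. They assume that the functions $Q_t(u)=(1-u)/g(F_t^{-1}(u))$ are uniformly integrable on $[0,1]$ for small $t$. This implies that their integrals $J(F_t)$ are bounded, which is **C.2**. KB also require $f$ to be bounded and continuous, $F_t$ to be continuously differentiable, and $h$ to be a path of an $F$-Brownian bridge. None of these is needed here.

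Some restriction on the tails of $F_t$ is unavoidable. For $F_t(x)=(1-t^2)F(x)+t^2\mathbf 1\{x\ge t^{-4}\}$ we have $\|h_t\|_\infty\le t$. Yet by (8) below, the left side of (3) with $G=F_t$ is at least $\frac12t^4\int_0^{t^{-4}}F^2$, which tends to $\frac12$.

## 3 A smoothed distribution function estimator

We now turn to KB's estimator. Given observations $X_1,\dots,X_n$, a kernel $K$ and a bandwidth $b=b_n>0$, let $a_0(s):=\int_{-\infty}^sK(u)\,du$ and
$$\tilde f(x):=\frac1{nb}\sum_{i=1}^nK\!\left(\frac{x-X_i}{b}\right),\qquad \hat f_{\rm B}(x):=\frac{\tilde f(x)}{a_0(x/b)}\ \text{ for }x\ge0,$$
with $\hat f_{\rm B}(x):=0$ for $x<0$. The estimators of $f$ and $F$ are
$$\hat f(x):=\frac{\hat f_{\rm B}(x)}{Z},\qquad \hat F(x):=\int_0^x\hat f(y)\,dy,\qquad\text{where }Z:=\int_0^\infty\hat f_{\rm B}(y)\,dy.$$
We abbreviate "with probability approaching one" to w.p.a. 1.

### 3.1 Uniform convergence of the estimators

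**Assumption 1** *The $X_i$ are i.i.d. with CDF $F$ and density $f$ on $[0,\infty)$. On that half-line, $f$ is bounded and Lipschitz with constant $\Lambda$.*

**Assumption 2** *$K$ has bounded variation on $\mathbb R$, $\int K(u)\,du=1$, $\int|uK(u)|\,du<\infty$, and $a_0$ has no zero on $[0,\infty)$.*

The last requirement is implicit in KB, since $\hat f_{\rm B}$ is undefined without it. The others follow from their Assumptions 1 i) and 2 i).

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and $b\to0$. Then*
$$\sup_{x\ge0}|\hat F(x)-F(x)|=O_p(n^{-1/2}+b). \tag{4}$$
*If also $(\log n)/(nb)\to0$, then*
$$\sup_{x\ge0}|\hat f(x)-f(x)|=O_p\big(\sqrt{(\log n)/(nb)}+b\big). \tag{5}$$

This contains Theorem 2 of KB. It removes a factor $\sqrt{\log n}$ from the stochastic term in (4), and it dispenses with their polynomial decay conditions on $f'$ and $K$.

### 3.2 Verification of the integrability condition

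**Assumption 3** *There are a non-increasing function $g$ and constants $M\ge1$ and $\theta\in(0,1/2)$ such that $0<g\le f\le Mg$ on $[0,\infty)$ and $\int_0^\infty g^\theta<\infty$.*

**Assumption 4** *$K\ge0$, and $K$ vanishes outside a bounded interval $[-L,L]$.*

Assumption 4 is the same as in KB. Under Assumption 1, our Assumption 3 covers both cases of theirs:

- In their first case, $f(x)$ lies between two multiples of $x^{-\tau}$ for large $x$, with $\tau>2$, and is bounded away from zero elsewhere. We take their function $g$, which is constant on an initial interval and a multiple of $x^{-\tau}$ afterwards, and any $\theta\in(1/\tau,1/2)$.
- In their second case, $f$ lies between two multiples of $e^{-m}$, where $m$ is increasing and $m(x)/\log x\to\infty$. KB do not display $g$ in this case. We take the lower envelope, and any $\theta\in(0,1/2)$ works.

**Theorem 3** *Suppose that Assumptions 1–4 hold and $b=o(n^{-1/2})$. Then there are constants $\phi>0$ and $C_\phi<\infty$ such that, w.p.a. 1,*
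$$\int_0^\infty\{[1-\hat F(x)]/g(x)\}^{1+\phi}\hat f(x)\,dx<C_\phi. \tag{6}$$

This is Theorem 3 of KB, without their lower bound on the bandwidth or their further restriction on the growth of $m$.

The three theorems combine as follows under the hypotheses of Theorem 3. Condition **C.1** holds by (12) below. Since $\hat F$ is a continuous CDF w.p.a. 1, we have $J(\hat F)=\int[(1-\hat F)/g]\hat f\le1+C_\phi$ w.p.a. 1. Also, $\|\hat F-F\|_\infty=O_p(n^{-1/2})$ by (4). Take $T=\varepsilon\sqrt n$ in (3), recall that $T[1-F(T)]\to0$, and let $n\to\infty$ and then $\varepsilon\downarrow0$. This gives the expansion that underlies the delta method:
$$\big\|\sqrt n[\alpha(\hat F)-\alpha(F)]-\alpha_F'\big(\sqrt n[\hat F-F]\big)\big\|_1=o_p(1).$$

## A Appendix

### A.1 Proof of Theorem 1

We use twice the elementary equivalence
$$G^{-1}(u)>x\iff G(x)<u. \tag{7}$$

**Step 1: The remainder.** By (7) and Tonelli's theorem, $\alpha(G)(p)=\int_0^\infty(p-G(x))_+\,dx$, which is finite for $p<1$. With (1), the remainder at $p$ is therefore the integral over $x$ of
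$$(p-G(x))_+-(p-F(x))_++[G(x)-F(x)]\mathbf 1\{F(x)<p\}.$$
This expression equals $|p-G(x)|$ when $\min\{F(x),G(x)\}<p\le\max\{F(x),G(x)\}$, and it is zero otherwise. Integrating first over $p$, we obtain the identity of Beare and Kaji (2026):
$$\|\alpha(G)-\alpha(F)-\alpha_F'(G-F)\|_1=\frac12\int_0^\infty[G(x)-F(x)]^2\,dx. \tag{8}$$

**Step 2: The tails.** If $u>G(x)$, then $g(G^{-1}(u))\le g(x)\le f(x)$ by (7). Hence
$$J(G)\ge\int_{G(x)}^1\frac{1-u}{f(x)}\,du=\frac{[1-G(x)]^2}{2f(x)}. \tag{9}$$
The same holds with $F$ in place of $G$. Since $|G-F|\le\max\{1-F,1-G\}$, it follows that
$$\tfrac12(G-F)^2\le\max\{J(F),J(G)\}\,f.$$
Use this bound in (8) for $x>T$, and use $|G-F|\le\|G-F\|_\infty$ for $x\le T$. This proves i).

**Step 3: The limit.** The function $h$ is bounded and measurable, being a uniform limit of such functions. Fix $\varepsilon>0$, and take $G=F_t$ and $T=\varepsilon/t$. By (2) and (3),
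$$\left\|\frac{\alpha(F_t)-\alpha(F)}t-\alpha_F'(h)\right\|_1\le\frac\varepsilon2\|h_t\|_\infty^2+\frac{\max\{J(F),J(F_t)\}}{\varepsilon}\,T[1-F(T)]+\mu\|h_t-h\|_\infty.$$
Because $\mu<\infty$, we have $T[1-F(T)]\le\int_T^\infty xf(x)\,dx\to0$ as $t\downarrow0$. By **C.2**, the upper limit of the right side is thus $\varepsilon\|h\|_\infty^2/2$. Letting $\varepsilon\downarrow0$ proves ii). ∎

### A.2 Proof of Theorem 2

Let $F_n$ be the empirical CDF, and set $F=f=0$ on $(-\infty,0)$. Let $P_n\psi$ and $P\psi$ denote the sample and population means of $\psi(X_i)$. We use two classical inequalities:

- The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that $\Pr(\sqrt n\|F_n-F\|_\infty>r)\le2e^{-2r^2}$.
- Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.9) states that if $|\psi|\le v$ and $P\psi^2\le\sigma^2$, then $\Pr(|(P_n-P)\psi|>s)\le2\exp\{-ns^2/(2\sigma^2+4vs/3)\}$.

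Put $\kappa:=\int|K|\in[1,\infty)$ and $a_*:=\inf_{s\ge0}a_0(s)$. Since $a_0$ is continuous, has no zero on $[0,\infty)$ and tends to one, $0<a_*\le1$.

**Step 1: The boundary correction.** For every real $s$, we have $E|\tilde f(bs)|\le\|f\|_\infty\int_{-\infty}^s|K|$. For $s\ge0$, we have $|1/a_0(s)-1|\le a_*^{-1}\int_s^\infty|K|$. Therefore $\Delta:=\int_{\mathbb R}|\hat f_{\rm B}-\tilde f|$ satisfies
$$E\Delta\le b\|f\|_\infty\left\{\int_{-\infty}^0\!\int_{-\infty}^s|K(u)|\,du\,ds+\frac\kappa{a_*}\int_0^\infty\!\!\int_s^\infty|K(u)|\,du\,ds\right\}\le\frac{b\kappa\|f\|_\infty}{a_*}\int|uK(u)|\,du.$$
Since $\int_{\mathbb R}\tilde f=1$, this gives
$$|Z-1|\le\Delta=O_p(b). \tag{10}$$

**Step 2: The distribution function.** Let
$$\tilde F(x):=\int_{-\infty}^x\tilde f(y)\,dy=\int F_n(x-bu)K(u)\,du.$$
Then $|\tilde F|\le\kappa$ and $|Z\hat F-\tilde F|\le\Delta$, so $|\hat F-\tilde F|\le(1+\kappa)\Delta/|Z|=O_p(b)$. As $F$ is Lipschitz on $\mathbb R$ with constant $\|f\|_\infty$,
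$$|\tilde F(x)-F(x)|\le\kappa\|F_n-F\|_\infty+b\|f\|_\infty\int|uK(u)|\,du.$$
The Dvoretzky-Kiefer-Wolfowitz inequality now yields (4).

**Step 3: The density.** Let $k_x(y):=K((x-y)/b)$. For $x\ge0$,
$$a_0(x/b)[\hat f_{\rm B}(x)-f(x)]=\frac{(P_n-P)k_x}{b}+\int_{-\infty}^{x/b}K(u)[f(x-bu)-f(x)]\,du.$$
The last integral is at most $b\Lambda\int|uK(u)|\,du$ in absolute value. In view of (10) and the boundedness of $f$, (5) follows once we show that
$$\sup_x|(P_n-P)k_x|=O_p\big(\sqrt{b(\log n)/n}\big). \tag{11}$$

Let $V(u)$ be the total variation of $K$ on $(-\infty,u]$, and set $v:=V(\infty)$. We put $K(\pm\infty)=V(-\infty)=0$, in agreement with the limits of these functions. The map $x\mapsto EV((x-X_1)/b)$ rises from $0$ to $v$. It is continuous, because $V$ has countably many jumps and $X_1$ has no atoms. Choose $-\infty=x_0<x_1<\dots<x_n=\infty$ so that its value at $x_j$ is $jv/n$, and define
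$$w_j(y):=V((x_{j+1}-y)/b)-V((x_j-y)/b),\qquad 0\le j<n.$$
For $x\in[x_j,x_{j+1}]$ we have $|k_x-k_{x_j}|\le w_j$. Since $Pw_j=v/n$,
$$|(P_n-P)k_x|\le|(P_n-P)k_{x_j}|+|(P_n-P)w_j|+2v/n.$$

The $2n$ functions $k_{x_j}$ and $w_j$ are bounded by $v$. Their second moments are at most $Cb$ for a constant $C$ and large $n$, because $Pk_x^2\le b\|f\|_\infty\int K^2$, $Pw_j^2\le v^2/n$ and $nb\to\infty$. Take $s=\sqrt{6Cb(\log n)/n}$, which is $o(b)$. By Bernstein's inequality, for large $n$ each of the $2n$ deviations exceeds $s$ with probability at most $2n^{-2}$. As $1/n=o(s)$, the union bound gives (11). ∎

### A.3 Proof of Theorem 3

Write $S:=1-F$, $S_n:=1-F_n$ and $d:=Lb$, and set $g(y):=g(0)$ for $y<0$. With $A:=M\int_0^\infty g^\theta$, the monotonicity of $g$ gives
$$S(y)\le M\int_{\max\{y,0\}}^\infty g^{1-\theta}g^\theta\le A\,g(y)^{1-\theta}\quad\text{for all }y\in\mathbb R. \tag{12}$$
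Since $g$ is bounded, $g^\beta$ is integrable on $[0,\infty)$ for every $\beta\ge\theta$. In particular, (12) implies **C.1**. Fix $\gamma\in(\theta,1/2)$, and define $\varepsilon\in(0,1)$ and $\phi>0$ by
$$(1-\theta)(1-\varepsilon)=1-\gamma,\qquad\gamma(1+\phi)=1/2.$$

**Step 1: The empirical tail.** Daniels (1945) showed that the empirical CDF $U_n$ of $n$ independent uniform variables satisfies $\Pr(\sup_{0<u\le1}U_n(u)/u>r)\le1/r$ for $r\ge1$. Applied to the variables $S(X_i)$, this gives $R_n:=\sup_yS_n(y)/S(y)=O_p(1)$. With $D_n:=\|S_n-S\|_\infty=o_p(1)$, we have
$$S_n-S\le\min\{D_n,R_nS\}\le D_n^\varepsilon R_n^{1-\varepsilon}S^{1-\varepsilon}.$$
Combining this with $S\le S^{1-\varepsilon}$ and (12), we find that w.p.a. 1,
$$S_n(y)\le2A^{1-\varepsilon}g(y)^{1-\gamma}\quad\text{for all }y\in\mathbb R. \tag{13}$$

**Step 2: The variation of $g$ near the observations.** We claim that w.p.a. 1,
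$$g(X_i-2d)\le2Mg(X_i+d)\quad\text{for all }i\le n. \tag{14}$$
Let $B:=\{x\ge0:g(x-2d)>2Mg(x+d)\}$. For $x\in B$,
$$g(x-2d)\le f(\max\{x-2d,0\})\le f(x+d)+3d\Lambda\le\tfrac12g(x-2d)+3d\Lambda,$$
so that $g(x-2d)\le6d\Lambda$. Put $\bar g:=\min\{g,6d\Lambda\}$. On $B$ we then have
$$f(x)\le Mg(x-2d)\le2M[\bar g(x-2d)-\bar g(x+d)].$$
The right side is nonnegative for all $x\ge0$, and integrating it gives
$$\Pr(X_1\in B)\le2M\int_{-2d}^d\bar g(y)\,dy\le36M\Lambda d^2.$$
Since $nd^2\to0$, the union bound proves (14).

**Step 3: The integral.** By (10), w.p.a. 1 we have $Z\ge1/2$, and so $\hat f\le c\tilde f$ with $c:=2/a_*$. The $i$th summand of $\tilde f$ is nonnegative, has mass $1/n$, and is supported in $[X_i-d,X_i+d]$. Consequently $1-\hat F(x)\le cS_n(x-d)$, and the integral in (6) is at most
$$\frac{c^{2+\phi}}n\sum_{i=1}^n\left\{\frac{S_n(X_i-2d)}{g(X_i+d)}\right\}^{1+\phi}.$$
By (13) and (14), each ratio in braces is at most
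$$4MA^{1-\varepsilon}g(X_i-2d)^{-\gamma}\le4MA^{1-\varepsilon}g(X_i)^{-\gamma}.$$
Thus w.p.a. 1 the integral is at most $C'n^{-1}\sum_{i=1}^ng(X_i)^{-1/2}$, where $C':=c^{2+\phi}(4MA^{1-\varepsilon})^{1+\phi}$. Finally, $Eg(X_1)^{-1/2}\le M\int_0^\infty g^{1/2}<\infty$. The law of large numbers gives (6) with $C_\phi:=C'\big(1+M\int_0^\infty g^{1/2}\big)$. ∎
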